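# The value function Newton system without convexity: solvability and a sharp infeasibility bound on sets with holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Lafhim, Zemkoho and Zhou solve optimization problems with a nonconvex quasi-variational inequality constraint by applying Newton's method to a square system with a penalty parameter $\lambda$. For compact constraint sets that satisfy the Mangasarian–Fromovitz condition everywhere, we prove that this system has a zero for every $\lambda>0$. We then show that holes force infeasible zeros. Suppose that the inequality is posed on a fixed set $K$, that its operator is strongly monotone with modulus $\mu$, and that the upper-level constraints involve only the $n$ upper-level variables. If a mod 2 homology class of $K$ of dimension at least $n$ survives in the open $r$-neighborhood of $K$, then for every objective $F$ and every $\lambda$, some zero violates the inequality by at least $2\mu r^2-\operatorname{osc}F/\lambda$. For convex $K$, every zero has violation $O(\lambda^{-2})$. The constant 2 and the dimension condition are both best possible. When all zeros are nondegenerate, we also bound their number from below.

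## 1 Introduction

Optimization problems constrained by a variational or quasi-variational inequality (QVI) are often solved by moving a gap function into the objective; see [12, 19] for the convex case. Dutta, Lafhim, Zemkoho and Zhou [5] extended this approach to nonconvex sets. Following [6], they make the optimality conditions of the penalized problem square by adding a second copy $\varsigma$ of the lower-level variable $y$. They then solve the resulting system $\Phi^\lambda=0$ by a semismooth Newton method.

Their convergence theorem gives a fast rate when an accumulation point is a regular zero. This leaves two questions. The first is whether a zero exists, since [5] produces one only under partial calmness and inner semicontinuity. The second is whether the zeros nearly satisfy the QVI when $\lambda$ is large. The experiments in [5] find $\varsigma\approx y$ more often as $\lambda$ grows, and the answer is positive for a strongly monotone operator on a fixed convex set (Proposition 5.1).

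Our first aim is to settle existence. Compactness and the two Mangasarian–Fromovitz conditions of [5], imposed at all points, suffice. The proof applies to every smooth min–max problem with such coupled constraints.

Our second and main aim is to show that the positive answer to the second question cannot be extended to sets with holes. Consider a fixed set with a hole of radius $r$ and dimension $k\ge n$, where $n$ is the number of upper-level variables and the upper-level constraints involve only these. For *every* objective, *every* $\mu$-strongly monotone operator and *every* $\lambda$, some zero has gap at least $2\mu r^2-O(1/\lambda)$. The constant 2 cannot be increased, and for $n>k$ it can happen that all zeros are feasible. Under linear independence of the active constraint gradients, the infeasible zeros generically attract Newton's method, and there can be exponentially many of them.

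Earlier existence results for first-order equilibria use convex sets [4], a nonzero Euler characteristic [15], or further conditions on the nonconvex constraints [14]. The work closest to our second question is [20]. It shows, on an interval, that the gap penalty can have infeasible local minimizers for parameters above the threshold of global exactness. The obstruction found here depends on the shape of the set, and no increase of $\lambda$ removes it.

Our deformation and counting arguments follow the Morse theory of nonlinear programs [9, 10] and the method of exit sets [3]. On product sets, existence and the total count are in the spirit of the general Morse inequalities of [3, 11]. The additional ingredients are a transport argument for moving sets and a coincidence lemma of Borsuk–Ulam type. The lemma was suggested by the idea of filling a cycle with chords between points of equal image; see [1], and [7] for the filling radius. We are not aware of an earlier bound on the infeasibility of these zeros.

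Section 2 describes the system, and Section 3 collects the tools. Section 4 treats general QVIs. Section 5 contains the sharp bound, the examples and the count.

## 2 Description of the problem and of the Newton system

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ with $n\ge1$, and let $\varsigma\in\mathbb R^m$. The objective $F(z)$, the operator $f_0(z)$ and the constraint functions $G(z)$ and $g_0(z,\varsigma)$ are twice continuously differentiable. Put $g(z):=g_0(z,y)$ and
$$
K(z):=\{\varsigma\mid g_0(z,\varsigma)\le0\},\qquad \Omega:=\{z\mid G(z)\le0,\ g(z)\le0\},\qquad E:=\{(z,\varsigma)\mid z\in\Omega,\ \varsigma\in K(z)\}.
$$
The *gap* at $z\in\Omega$ is
$$
\psi(z):=\max_{\varsigma\in K(z)}\gamma(z,\varsigma),\qquad\text{where}\quad \gamma(z,\varsigma):=\langle f_0(z),y-\varsigma\rangle .
$$
We write $S_0(z)$ for the set of maximizers. The gap is nonnegative, and it vanishes exactly when $y$ solves the QVI with parameter $x$. The problem of [5] is
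$$
\min F(z)\quad\text{s.t.}\quad z\in\Omega,\quad \psi(z)\le0. \tag{OPQVI}
$$

The system $\Phi^\lambda=0$ states that the gradient of
$$
F+\lambda\gamma+u^\top G+v^\top g-\lambda w^\top g_0
$$
with respect to $\xi:=(z,\varsigma)$ vanishes, and that $u,v,w\ge0$ are complementary to $G,g,g_0\le0$. Complementarity is encoded by the Fischer–Burmeister function.

List the components of $G,g,g_0$ as functions $h_l(\xi)$. Set $s_l=1$ for the components of $G$ and $g$, and $s_l=-1$ for those of $g_0$. We call $\xi\in E$ a *critical point* of a $C^1$ function $P$ if, for some $\nu$,
$$
\nabla P(\xi)+\sum_l s_l\nu_l\nabla h_l(\xi)=0,\qquad \nu_l\ge0,\qquad \nu_lh_l(\xi)=0. \tag{2.1}
$$
These are the Karush–Kuhn–Tucker (KKT) conditions of $\min_{z\in\Omega}\max_{\varsigma\in K(z)}P$. A point $\xi$ extends to a solution of $\Phi^\lambda=0$ exactly when it is critical for
$$
P_\lambda:=F+\lambda\gamma .
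$$
We then call $\xi$ a *zero*. Zeros are counted without their multipliers.

The following assumption is in force throughout.

**(A)** The set $E$ is nonempty and compact. At every $(z,\varsigma)\in E$, the Mangasarian–Fromovitz constraint qualification (MFCQ) holds for $(G,g)\le0$ at $z$ and for $g_0(z,\cdot)\le0$ at $\varsigma$.

These are the upper- and lower-level regularity conditions of [5], imposed at all points. Norms are Euclidean, and $\operatorname{osc}F:=\max_\Omega F-\min_\Omega F$.

## 3 Background material

### 3.1 Tools from algebraic topology

All homology and cohomology groups have coefficients in $\mathbb Z_2$. We write $b(K):=\sum_k\dim H_k(K)$ and $H^*(M|B):=H^*(M,M\setminus B)$. Equivariant cohomology for an involution is denoted by $H^*_{\mathbb Z_2}$. For the trivial involution it is the polynomial ring $H^*[t]$ with $\deg t=1$, and forgetting the involution sets $t=0$. We use three classical facts.

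**Duality** [2, Chap. V; 16, Sect. 6.2]. For open $M\subset\mathbb R^N$ there are isomorphisms
$$
H_j(M)\cong H_c^{N-j}(M)\cong\check H^{N-j}(S^N,S^N\setminus M),
$$
natural for inclusions of open sets. A locally finite $j$-cycle supported in a relatively closed set $B\subset M$ has a dual class in $H^{N-j}(M|B)$. This assignment respects homology within $B$, enlargement of $B$, and products.

**Thom isomorphism** [8, Sect. 4.D]. Let $D$ be a compact subset of a Euclidean open set $U$, and let $\mathbb B\subset\mathbb R^m$ be a closed ball about $0$. Let the involution of $U\times\mathbb R^m$ change the sign of the second factor. Every element of $H^*_{\mathbb Z_2}(U\times\mathbb R^m|D\times\mathbb B)$ has the form $\Theta\sum_{j\ge0}a_jt^j$ with $a_j\in H^*(U|D)$. The Thom class $\Theta$ restricts to $t^m$ on $U\times\{0\}$. When the involution is forgotten, it becomes the generator of $H^m(\mathbb R^m|\mathbb B)$.

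**Steenrod's square** [18, Chap. VII; 8, Sect. 4.L]. Let $\iota$ be an involution of a manifold $M$ with fixed set $\Delta$, let $B\subset M$ be closed, and let $\omega\in H^d(M|B)$. There is a class $Q\in H^{2d}_{\mathbb Z_2}(M|B\cap\iota B)$ that becomes $\omega\smile\iota^*\omega$ when the involution is forgotten, and that satisfies
$$
Q|_\Delta=\sum_{i=0}^d \mathrm{Sq}^i(\omega|_\Delta)\,t^{d-i},\qquad \mathrm{Sq}^0=\mathrm{id}. \tag{3.1}
$$
It is the pullback of the external square of $\omega$ along $\xi\mapsto(\xi,\iota\xi)$.

### 3.2 Regularity and deformation

Assumption (A) excludes abnormal multipliers:
$$
\xi\in E,\quad \nu\ge0,\quad \nu_lh_l(\xi)=0,\quad \sum_ls_l\nu_l\nabla h_l(\xi)=0\quad\Longrightarrow\quad\nu=0. \tag{3.2}
$$
Indeed, the $\varsigma$-component and the lower-level MFCQ make the multipliers of $g_0$ vanish. The upper-level MFCQ then applies to the others.

By (3.2) and Gordan's theorem, $\xi\in E$ is not critical for $P$ if and only if some vector $V$ satisfies
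$$
\nabla P(\xi)^\top V<0,\qquad s_l\nabla h_l(\xi)^\top V<0\quad\text{whenever }h_l(\xi)=0. \tag{3.3}
$$
The same $V$ works at nearby points of $E$. Hence the critical set is compact.

The lower-level MFCQ and a partition of unity give a smooth, compactly supported map $Y:\mathbb R^{n+2m}\to\mathbb R^m$ with
$$
\nabla_\varsigma g_{0j}(\xi)^\top Y(\xi)>0\quad\text{whenever }\xi\in E,\ g_{0j}(\xi)=0. \tag{3.4}
$$
For $z\in\Omega$, the set $K(z)$ is a topological manifold with boundary, since near a boundary point it is a Lipschitz epigraph. Its interior is $O(z):=\{\varsigma\mid g_0(z,\varsigma)<0\}$. The flow of $-Y(z,\cdot)$ maps $K(z)$ into $O(z)$ at all positive times. Thus the inclusion $O(z)\subset K(z)$ is a homotopy equivalence.

Define
$$
E^-:=\{\xi\in E\mid \max_jg_{0j}(\xi)=0\},\qquad E_a=E_a(P):=E^-\cup\{\xi\in E\mid P(\xi)\le a\}.
$$

**Lemma 3.1.** *Let $-\infty\le a<b\le\infty$, and suppose that $C:=\{\xi\in E\mid a\le P(\xi)\le b\}$ contains no critical point. There is a smooth, compactly supported vector field $V$ whose trajectory from any $\xi\in E_b$ stays in $E_b$ until it meets $E_a$. The time $T(\xi)$ of the first meeting is finite and continuous. In particular, $E_a$ is a strong deformation retract of $E_b$.*

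*Proof.* A partition of unity gives a field that satisfies (3.3) on $C$. While a trajectory lies in $C\setminus E_a$, the active components of $G$ and $g$ decrease, and $P$ decreases at a uniform rate. So the trajectory stays in $C$ until it meets $E_a$, which happens in bounded time.

The function $T$ is lower semicontinuous because $E_a$ is closed. If $\xi\in C$, then immediately after time $T(\xi)$ the trajectory enters the open set $\{P<a\}\cup\{\max_jg_{0j}>0\}$, by (3.3). Nearby trajectories from $E_b$ enter this set too, and they must have met $E_a$ by then. This gives upper semicontinuity on $C$. Near a point of $E_b\setminus C$, we have $T=0$. ∎

## 4 Solvability of the system for general quasi-variational inequalities

The next result locates a critical point from the topology of a single set $K(z_0)$.

**Theorem 4.1.** *Let $P$ be $C^1$, let $z_0\in\Omega$, and suppose that no critical point has $P\le c$. Put $O:=O(z_0)$ and $O':=\{\varsigma\in O\mid P(z_0,\varsigma)>c\}$. Then $H_*(O')\to H_*(O)$ is onto.*

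*Proof.* By compactness, there is $b>c$ such that no critical point has $P\le b$. Apply Lemma 3.1 with $a=-\infty$. Choose a continuous $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,c]$ and $0$ on $[b,\infty)$. For $\varsigma\in K(z_0)$, let
$$
\tau(\varsigma):=\kappa(P(z_0,\varsigma))\,T(z_0,\varsigma),
$$
read as $0$ where $P>b$. This function is continuous and vanishes on $K(z_0)\setminus O$.

The trajectory $(z(t),\varsigma(t))$ from $(z_0,\varsigma)$ moves $z$, so we transport it back to $z_0$. After scaling $Y$, we may assume that the left side of (3.4) exceeds $\|\nabla_zg_{0j}(\xi)\|\sup\|V\|$. For $0\le t\le\tau(\varsigma)$, solve
$$
\eta'(s)=Y(z(t-s),\eta(s)),\qquad \eta(0)=\varsigma(t),\qquad 0\le s\le t,
$$
and put $R(t,\varsigma):=\eta(t)$. The map $R$ is continuous, and $R(0,\varsigma)=\varsigma$.

The function $s\mapsto\max_jg_{0j}(z(t-s),\eta(s))$ has a positive right derivative wherever it vanishes. If it starts at zero, it therefore stays nonnegative. Hence
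$$
(z(t),\varsigma(t))\in E^-\quad\Longrightarrow\quad R(t,\varsigma)\notin O. \tag{4.1}
$$

For $\sigma\in[0,1]$, let $R_\sigma(\varsigma):=R(\sigma\tau(\varsigma),\varsigma)$, extended by the identity to $S^m=\mathbb R^m\cup\{\infty\}$. This homotopy starts at the identity and fixes $S^m\setminus O$. By (4.1), $R_1$ maps $S^m\setminus O'$ into $S^m\setminus O$. Thus the identity of $\check H^*(S^m,S^m\setminus O)$ factors through the natural map
$$
\check H^*(S^m,S^m\setminus O')\to\check H^*(S^m,S^m\setminus O).
$$
This map is therefore onto, and duality gives the claim. ∎

**Corollary 4.2.** *For every $\lambda>0$, there is a zero with $P_\lambda\le\inf_\Omega(F+\lambda\psi)$.*

*Proof.* For $z_0\in\Omega$ and $c=F(z_0)+\lambda\psi(z_0)$, the set $O'$ is empty and $O$ is not. By Theorem 4.1, some zero has $P_\lambda\le c$. Take a zero with the least value of $P_\lambda$. ∎

These proofs do not use the form of $P_\lambda$ or the relation between $g$ and $g_0$. Taking any $z_0\in\Omega$ with $K(z_0)\ne\emptyset$, they give a KKT point for every min–max problem with a $C^1$ objective and constraints satisfying (A).

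It is observed in [5] that the square system relaxes the condition $\varsigma=y$. On sets with holes, this relaxation never becomes tight.

**Corollary 4.3.** *Suppose that $S_0(\bar z)=\{\bar y\}$ at some $\bar z=(\bar x,\bar y)\in\Omega$, and that $K(\bar z)$ has nonzero reduced homology. There is $\delta>0$, independent of $F$ and $\lambda$, such that for every $\lambda>0$ some zero satisfies*
$$
\langle f_0(z),\varsigma-y\rangle\ge\delta-\operatorname{osc}F/\lambda .
$$

*Proof.* For $c=F(\bar z)-\lambda\delta$, we have
$$
O'=\{\varsigma\in O(\bar z)\mid\langle f_0(\bar z),\varsigma-\bar y\rangle<\delta\}.
$$
This set lies in any prescribed neighborhood of $\bar y$ once $\delta$ is small. By the MFCQ, there is a short vector $d$ such that $\bar y+d\in O(\bar z)$ and $[\varsigma,\varsigma+d]\subset O(\bar z)$ for all $\varsigma\in O(\bar z)$ near $\bar y$.

For small $\delta$, translation by $d$ thus moves $O'$, within $O(\bar z)$, into a ball contained in $O(\bar z)$. The inclusion is null-homotopic, so it is not onto in homology. Theorem 4.1 gives a zero with $F(z)+\lambda\gamma(z,\varsigma)\le F(\bar z)-\lambda\delta$. ∎

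For large $\lambda$, these zeros have $\varsigma\notin S_0(z)$, and $\|\varsigma-y\|$ stays bounded away from zero. Their $z$-components may still be feasible. The next section finds zeros for which even this fails.

## 5 Infeasible zeros for strongly monotone operators

### 5.1 The lower bound

We now add the following assumption.

**(B)** The function $G$ depends only on $x$, and $g_0$ depends only on $\varsigma$. With $X:=\{G\le0\}$ and $K:=\{g_0\le0\}$, there is $\mu>0$ such that
$$
\langle f_0(x,y)-f_0(x,y'),y-y'\rangle\ge\mu\|y-y'\|^2\qquad\text{for all }x\in X,\ y,y'\in K.
$$

Then $E=X\times K\times K$ and $E^-=X\times K\times\partial K$. For comparison, we first record the usual descent argument for gap functions on convex sets; cf. [12].

**Proposition 5.1.** *Assume (B), let $K$ be convex, and put $\Lambda:=\max_\Omega\|\nabla_yF\|$. Every zero satisfies*
$$
\psi(z)\le\frac{\Lambda^2}{4\mu\lambda^2},\qquad \|y-\varsigma\|\le\frac{\Lambda}{\mu\lambda}.
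$$

*Proof.* Active constraint gradients are normal to the convex set $K$. The $\varsigma$-component of (2.1) therefore gives $\gamma(z,\varsigma)=\psi(z)$. The $y$-component gives $\langle\nabla_yP_\lambda,y-\varsigma\rangle\le0$. Hence
$$
\psi(z)+\mu\|y-\varsigma\|^2\le\Lambda\|y-\varsigma\|/\lambda,
$$
and both bounds follow. ∎

To measure holes, define for $r>0$
$$
K_r:=\{y\mid d(y,K)<r\},\qquad \beta_k(r):=\operatorname{rank}\big(H_k(K)\to H_k(K_r)\big).
$$
For instance, if $m\ge2$ and a bounded component of $\mathbb R^m\setminus K$ contains an open ball of radius $r$, then $\beta_{m-1}(r)>0$.

**Theorem 5.2.** *Assume (A) and (B), and let $\beta_k(r)>0$ for some $k\ge n$. For every $\lambda>0$, there is a zero with*
$$
\psi(z)\ \ge\ \gamma(z,\varsigma)\ \ge\ 2\mu r^2-\operatorname{osc}F/\lambda. \tag{5.1}
$$

The proof uses the involution $\iota(x,y,\varsigma):=(x,\varsigma,y)$, which exchanges the two copies of the lower-level variable. Fix $x_0\in X$, and let $[K]\in H_m(K,\partial K)$ be the fundamental class. For $\alpha\in H_k(K)$, put
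$$
\hat\alpha:=[x_0]\times\alpha\times[K]\in H_{k+m}(E,E^-).
$$
A compact set $A\subset E$ *carries* $\hat\alpha$ if this class lies in the image of $H_{k+m}(A\cup E^-,E^-)$.

**Lemma 5.3.** *Let $k\ge n$, and let $\alpha\in H_k(K)$ have nonzero image in $H_k(K_r)$. If $A$ carries $\hat\alpha$, then $A\cap\iota A$ contains a point with $\|y-\varsigma\|\ge2r$.*

*Proof.* *Step 1: a dual class.* Let $O$ be the interior of $K$. Follow the inward flow of Section 3.2 for time $\varepsilon$. It maps $K$ homeomorphically onto a compact set $C\subset O$. Apply it to the $y$-coordinate of $A$, and call the result $A_\varepsilon$. By compactness, it suffices to prove the assertion for each $A_\varepsilon$ and let $\varepsilon\downarrow0$. We keep the name $\alpha$ for the transported class in $H_k(C)$. Its image in $H_k(K_r)$ is unchanged.

Put $M:=\mathbb R^n\times O\times O$ and $B:=A_\varepsilon\cap M$. The relative cycle carried by $A_\varepsilon$ defines a locally finite $(k+m)$-cycle of $M$ supported in $B$. Let
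$$
\omega\in H^d(M|B),\qquad d:=n+m-k\le m,
$$
be its dual. Let $a\in H^d(\mathbb R^n\times O|X\times C)$ be dual to $[x_0]\times\alpha$, and let $\pi(x,y,\varsigma):=(x,y)$. Our cycle is homologous to the product cycle, so
$$
\omega=\pi^*a\quad\text{in }H^d(M|X\times C\times O). \tag{5.2}
$$
In particular, the restriction of $\omega$ to the fixed set $\Delta=\{y=\varsigma\}\cong\mathbb R^n\times O$ becomes $a$ when its support is enlarged to $X\times C$.

*Step 2: the equivariant square.* The set $Z:=B\cap\iota B=A_\varepsilon\cap\iota A_\varepsilon$ is compact. Suppose, for a contradiction, that it lies in
$$
W:=\{(x,y,\varsigma)\in M\mid\|y-\varsigma\|<2r\}.
$$
Use the coordinates $(x,y^+,y^-)$, where $y^\pm:=(y\pm\varsigma)/2$. Then $\iota$ changes the sign of $y^-$. Moreover, $W$ is an invariant open subset of $U\times\mathbb R^m$, where $U:=\mathbb R^n\times K_r$.

Choose a compact $D\subset U$ containing $X\times C$, and a ball $\mathbb B$, such that $Z\subset D\times\mathbb B$. The image of $a$ in $H^d(U|D)$, still denoted by $a$, is nonzero. Indeed, its further image in $H^d_c(U)\cong H_k(K_r)$ is the image of $\alpha$.

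Let $Q\in H^{2d}_{\mathbb Z_2}(M|Z)$ be Steenrod's square of $\omega$. By excision through $W$ and enlargement of the support, we regard it as an element of $H^{2d}_{\mathbb Z_2}(U\times\mathbb R^m|D\times\mathbb B)$. Write $Q=\Theta\sum_ja_jt^j$ and restrict to $y^-=0$. By (3.1),
$$
\sum_{i=0}^d\mathrm{Sq}^i(a)\,t^{d-i}=\sum_{j\ge0}a_jt^{m+j}\qquad\text{in }H^*(U|D)[t]. \tag{5.3}
$$
If $k>n$, then $d<m$, and the coefficient of $t^d$ gives $a=0$. This is a contradiction.

*Step 3: the case $k=n$.* Now $d=m$, and (5.3) gives $a_0=a$. Forgetting the involution, we find that $\omega\smile\iota^*\omega$ is the product of $a$ with the generator of $H^m(\mathbb R^m|\mathbb B)$. Let $\vartheta\in H_k(W)$ be dual to $\omega\smile\iota^*\omega\in H_c^{2m}(W)$. By duality, the map $y^+:W\to K_r$ sends $\vartheta$ to the nonzero image of $\alpha$.

On the other hand, (5.2) shows that the image of $\omega\smile\iota^*\omega$ in $H^{2m}_c(M)$ is $\pi^*a\smile\iota^*\pi^*a$. Both factors contain the class in $H^n(\mathbb R^n|X)$ dual to $x_0$. The square of this class is zero, because $n\ge1$. Hence $\vartheta$ vanishes in $H_k(M)$.

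The map $y:W\to K_r$ factors through $M$, so it sends $\vartheta$ to zero. But $y$ and $y^+$ are homotopic as maps $W\to K_r$, since the segment between them stays at distance less than $r$ from $y\in K$. This is again a contradiction. ∎

*Proof of Theorem 5.2.* Put $c_*:=\min_\Omega F+2\lambda\mu r^2$. By (B),
$$
P_\lambda(\xi)+P_\lambda(\iota\xi)\ge2\min_\Omega F+\lambda\mu\|y-\varsigma\|^2\qquad\text{on }E.
$$
Apply Lemma 5.3 to $A=\{\xi\in E\mid P_\lambda(\xi)\le c\}$. For every $\alpha$ as in that lemma, we obtain
$$
\hat\alpha\notin\operatorname{im}\big(H_{k+m}(E_c,E^-)\to H_{k+m}(E,E^-)\big)\qquad\text{for all }c<c_*. \tag{5.4}
$$

Suppose that every zero has $P_\lambda<c_*$. By compactness, every zero then has $P_\lambda<c$ for some $c<c_*$. Lemma 3.1 deforms $E$ onto $E_c$, contrary to (5.4). So some zero has $F+\lambda\gamma\ge c_*$, which gives (5.1). ∎

The gap is Lipschitz on $\Omega$ and does not depend on $\lambda$. These zeros therefore keep a positive distance from the feasible set of (OPQVI) as $\lambda\to\infty$. The bound extends to QVIs of moving-set type.

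**Corollary 5.4.** *Assume (A), let $G$ depend only on $x$, and let $g_0(z,\varsigma)=\hat g(\varsigma-\phi(z))$, where $\hat g$ and $\phi$ are $C^2$. Put $K:=\{\hat g\le0\}$. Suppose that, for all $x$, the map $f_0(x,\cdot)$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^m$, and that $\phi(x,\cdot)$ is $\kappa$-Lipschitz with $\kappa<\mu/L$. If $\beta_k(r)>0$ for some $k\ge n$, then for every $\lambda>0$ some zero satisfies (5.1) with $\mu$ replaced by $(\mu-\kappa L)/(1+\kappa)^2$.*

*Proof.* Since $\kappa<1$, the substitution $\hat y=y-\phi(z)$, $\hat\varsigma=\varsigma-\phi(z)$ is a $C^2$ diffeomorphism. It preserves (2.1), the difference $y-\varsigma$ and the gap, and it makes the set fixed. For fixed $x$,
$$
\langle f_0(x,y)-f_0(x,y'),\hat y-\hat y'\rangle\ge(\mu-\kappa L)\|y-y'\|^2\ge\frac{\mu-\kappa L}{(1+\kappa)^2}\|\hat y-\hat y'\|^2 .
$$
Theorem 5.2 applies in the new variables. ∎

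### 5.2 Sharpness of the constant and of the dimension condition

Let $m\ge2$ and $K:=\{y\mid r^2\le\|y\|^2\le R^2\}$ with $0<r<R$. Then $\beta_{m-1}(r)=1$. At a zero, write $f:=f_0(z)$. If $f=0$, the gap vanishes. Otherwise, put $e:=f/\|f\|$. Then (2.1) gives
$$
\varsigma\in\{-Re,\ re\},\qquad \nabla_yP_\lambda=\theta y, \tag{5.5}
$$
where $\theta>0$ requires $\|y\|=r$ and $\theta<0$ requires $\|y\|=R$. Moreover, $S_0(z)=\{-Re\}$.

**Example 5.5** (the constant 2). Let $n\le m-1$, regard $\mathbb R^n$ as a subspace of $\mathbb R^m$, and let $R\le2r$. Take
$$
X=\{x\mid\|x\|^2\le R^2\},\qquad F=\|x\|^2,\qquad f_0=y-x .
$$
Then (A) and (B) hold with $\mu=1$, and the points with $y=x\in K$ are feasible. We claim that $\psi\le2R^2$ at every zero, for every $\lambda$. We may assume that $f\ne0$.

At a zero, $x$ minimizes the convex function $P_\lambda(\cdot,y,\varsigma)$ over $X$. If $\varsigma=-Re$, then
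$$
\lambda\psi(z)\le P_\lambda(x,y,\varsigma)\le P_\lambda(0,y,\varsigma)\le2\lambda R^2 .
$$

If $\varsigma=re$, it suffices to show that $\|f\|\le r$, because $\psi\le2R\|f\|$. Suppose that $\|f\|>r$. By (5.5), $\lambda((\|f\|-r)e+y)=\theta y$, so $y=\pm\|y\|e$. The plus sign gives $\theta>0$, hence $y=\varsigma$, $x=0$ and $\|f\|=r$. The minus sign gives $\|x\|=\|y\|+\|f\|>R$. Both are impossible.

Letting $R\downarrow r$ and $\lambda\to\infty$ shows that the constant 2 in (5.1) cannot be increased. ∎

**Example 5.6** (the condition $k\ge n$). Let $n=m$, so that the hole has dimension $n-1$. Take
$$
X=\{x\mid\|x\|^2\le16R^2\},\qquad F=\tfrac12\|y-x\|^2,\qquad f_0=y-x .
$$
We claim that every zero is feasible, for every $\lambda$. The $x$- and $y$-components of (2.1) read
$$
f+\lambda(y-\varsigma)=ux,\qquad ux+\lambda f=\theta y, \tag{5.6}
$$
where $u\ge0$, and $u>0$ requires $\|x\|=4R$.

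The first equation says that $(1+u)x=y+\lambda(y-\varsigma)$. If $u>0$, taking norms gives $4(1+u)\le1+2\lambda$. So $u<\lambda$ in all cases. The second equation says that $(\lambda-u)f=(\theta-u)y$.

If $f\ne0$, all the vectors therefore lie on the line through $e$, and we identify them with their coordinates along $e$. If $u>0$, then $x=y-f<R$, so $x=-4R$ and $f\ge3R$. Thus $ux\le0$ in all cases, and (5.6) gives $y<\varsigma$. It follows that $\varsigma=r$ and $y\le-r$.

Finally, $\theta y>0$. This number equals $\lambda f$ if $u=0$, and it equals $f+\lambda(f+y-\varsigma)$ with $f\ge3R$ if $u>0$. Hence $\theta<0$, $y=-Re$ and $\psi(z)=0$. ∎

Both examples extend to holes of any dimension $1\le k\le m-1$. Take the shell in $\mathbb R^{k+1}$ and multiply it by a cube, on which $f_0$ is the identity and $F$ is constant. The system decouples, and the cube contributes no gap by Proposition 5.1. Idle upper-level variables extend Example 5.6 to every $n>k$.

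### 5.3 Number and regularity of the zeros

Call a zero *nondegenerate* if the active gradients $\nabla h_l$ are linearly independent, their multipliers are positive, and the Hessian of $P_\lambda+\sum_ls_l\nu_lh_l$ is nonsingular on the subspace orthogonal to those gradients.

Near such a zero and its multipliers, $\Phi^\lambda$ is $C^1$ with a nonsingular Jacobian. The zero is thus CD-regular in the sense of [5]. Newton's method converges to it from all nearby starting points, and does so quadratically if the second derivatives of the data are locally Lipschitz.

Suppose that the active gradients are linearly independent throughout $E$, and fix $\lambda$. Then nondegeneracy is generic, by the argument of [17]. Adding a linear function to $F$ and a constant vector to $f_0$ preserves (B) and adds an arbitrary linear function to $P_\lambda$. For each active set $I$, consider the $C^1$ map
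$$
(\xi,\nu_I)\mapsto\nabla P_\lambda(\xi)+\sum_{l\in I}s_l\nu_l\nabla h_l(\xi),
$$
where $\xi$ ranges over the points of $E$ with active set $I$. Its domain and target have the same dimension. Its critical values form a null set by Sard's theorem, and so do the images of the sets $\{\nu_l=0\}$. Hence all zeros are nondegenerate for almost every such perturbation.

**Theorem 5.7.** *Assume (A) and (B), fix $\lambda,r>0$, and suppose that all zeros are nondegenerate. Then there are at least $b(X)\,b(K)^2$ zeros. At least $\sum_{k\ge n}\beta_k(r)$ of them satisfy (5.1).*

*Proof.* The zeros are isolated, hence finite in number. We first move them off the boundary of $E$.

There are $\eta,\Gamma>0$ with the following property. If $\xi\in E$ and $\nu\ge0$ satisfy the gradient equation in (2.1) for $P_\lambda$, and $\nu_l\le1$ whenever $h_l(\xi)<-\eta$, then $\max_l\nu_l<\Gamma$. Otherwise, normalizing counterexamples as $\eta\to0$ and $\Gamma\to\infty$ would contradict (3.2). Put
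$$
P^\varepsilon:=P_\lambda+\varepsilon\Gamma\sum_ls_l\exp(h_l/\varepsilon).
$$
This function tends to $P_\lambda$ uniformly on $E$ as $\varepsilon\downarrow0$.

Let $\xi$ be critical for $P^\varepsilon$, with multipliers $\nu'$. For small $\varepsilon$, the property applies to $\nu_l:=\nu'_l+\Gamma\exp(h_l(\xi)/\varepsilon)$. It gives $\nu_l<\Gamma$, so $h_l(\xi)<0$ for all $l$ and $\nu'=0$. As $\varepsilon\downarrow0$, the pairs $(\xi,\nu)$ accumulate only at zeros with their multipliers.

Near a zero with active set $I$, the pair $(\xi,\nu_I)$ solves the gradient equation together with
$$
h_l(\xi)=\varepsilon\log(\nu_l/\Gamma),\qquad l\in I.
$$
The terms with $l\notin I$ tend to zero in $C^1$. This system therefore converges in $C^1$ to the KKT system with the equality constraints $h_I=0$, whose Jacobian is nonsingular. So it has at most one solution nearby. At that solution, the Hessian of $P^\varepsilon$ is a Schur complement of the Jacobian, and is nonsingular.

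Thus $P^\varepsilon$ has only interior nondegenerate critical points, with at most one near each zero and none elsewhere. A small $C^2$ perturbation makes $P^\varepsilon$ smooth and preserves these properties.

The cell attachment argument of [13, Theorem 3.2] now applies. It consists of a construction in an interior chart and a deformation across regular levels, and Lemma 3.1 supplies the latter. Consequently, if $a$ is not the value of $P_\lambda$ at a zero and $\varepsilon$ is small, then
$$
\dim H_*(E,E_a(P^\varepsilon))\le\#\{\text{zeros with }P_\lambda>a\}. \tag{5.7}
$$
For $a<\min_EP_\lambda$, the left side is $\dim H_*(E,E^-)$. By the Künneth formula and Lefschetz duality, this equals $b(X)b(K)^2$.

For the second claim, choose $a<c<c_*$ such that no zero has its value in $[a,c_*)$. For small $\varepsilon$, we have $E_a(P^\varepsilon)\subset E_c(P_\lambda)$. Let $k\ge n$, and let $\alpha\in H_k(K)$ survive in $K_r$. By (5.4) and the exact sequence of a triple, $\hat\alpha$ has nonzero image in $H_{k+m}(E,E_a(P^\varepsilon))$. This group therefore has dimension at least $\beta_k(r)$. By (5.7), at least $\sum_{k\ge n}\beta_k(r)$ zeros have $P_\lambda\ge c_*$, and they all satisfy (5.1). ∎

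**Example 5.8** (exponentially many zeros). Let $X$ be the unit ball, let $m=2d$, and let $K$ be the product of $d$ planar annuli with radii $r<R$. It is described by $m$ quadratic inequalities with linearly independent active gradients. Since $K_r\subset(\mathbb R^2\setminus\{0\})^d$, we have $\beta_k(r)=\binom dk$ and $b(K)=2^d$.

Every problem on these sets that satisfies the assumptions of Theorem 5.7 thus has at least $2^m$ zeros. For $n=1$, at least $2^{m/2}-1$ of them satisfy (5.1).

The total $2^m$ is attained. Take $F=\|x\|^2$, and let $f_0=y+4Re_1$ on each annulus. The system decouples and gives $x=0$. On one annulus, (5.5) forces $f$ to be parallel to $y$, so $y=y_1e_1$ and $\varsigma=\varsigma_1e_1$. Since $4R+2y_1-\varsigma_1>0$, the zeros are exactly the four pairs with $y_1,\varsigma_1\in\{-R,r\}$. Their active multipliers are positive, and the reduced Hessian is
$$
\lambda\begin{pmatrix}(\varsigma_1-4R)/y_1&-1\\-1&(y_1+4R)/\varsigma_1\end{pmatrix}.
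$$
Both quotients have modulus at least 3, so this matrix is nonsingular. ∎

## 6 Conclusion and further comments

Under compactness and the MFCQ at all points, the Newton system of [5] is solvable without convexity, calmness or inner semicontinuity. However, its convergence theory cannot be strengthened to say that all zeros become feasible as $\lambda$ grows. Under (B), this holds on convex sets, and it fails for every objective and every strongly monotone operator on a set with a hole of dimension at least $n$. The infeasible zeros are global minimizers of the merit function $\frac12\|\Phi^\lambda\|^2$, so a test on the residual cannot reject them.

These results contradict no theorem of [5], and they do not estimate the size of the basins of attraction. Two questions remain open. One is whether the number of infeasible zeros in Theorem 5.7 is optimal. The other is whether a bound like (5.1) holds for sets $K(x,y)$ that change shape, where the exchange of $y$ and $\varsigma$ need not preserve $E$.
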